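# Collaborative Cascading Thompson Sampling with Self-Selecting Users: A Cube-Root Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** We analyze Thompson sampling for cascading bandits in which $u$ users form $m$ unknown clusters and share a finite catalog with $d$ features. We assume no eigenvalue condition, no separation between clusters, and nothing about arrivals. Whether a user returns may depend on her preferences and on the whole past. For $m\le u^{2/3}$, we prove that exact Thompson sampling with any prior has Bayesian regret $\tilde O\big(Kp\sqrt{mT(u+du^{2/3})}\big)$, plus a term that is polylogarithmic in the horizon $T$. Here $K$ is the list length and $p\ge 1/K$ bounds the attraction probabilities. We also prove a lower bound for all algorithms, in which users leave in a way that erases the evidence in their clicks. For fixed $m\ge2$, $p=1/K$ and polynomially large $T$, the bounds match up to logarithms. The minimax regret is $\tilde\Theta(\sqrt{uT}+u^{1/3}\sqrt{dT})$, and Thompson sampling attains it.

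## 1 Introduction

In the cascade model, a user reads a list of recommendations from the top and stops at her first click. A system with many users hopes to learn faster by pooling those who have the same taste. It must then find the groups and their best items at the same time, from clicks on lists that it chose itself.

Zhu, Huang and Xu [21] proposed Thompson sampling for this problem on a fixed catalog. Their analysis assumes that the clusters are separated, and that the second-moment matrix of the examined items has its smallest eigenvalue bounded below in every round. The latter is a condition on the algorithm's own behaviour. When $K<d$ it conflicts with learning, since a user who receives her optimal list examines at most $K$ directions. They left lower bounds and frequentist guarantees open. We ask how much Thompson sampling gains from collaboration without these assumptions, and whether any algorithm can gain more.

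Consider $K=1$ and a fixed number of clusters. If the partition is known, the regret is $\tilde O(\sqrt{dT})$. If the cluster vectors are known, it is $\tilde O(\sqrt{uT})$. If neither is known, the standard analysis [18] gives $\tilde O(\sqrt{udT})$, which is the cost of serving each user separately.

In this paper, we show that the answer under arbitrary arrivals is
$$\tilde\Theta\big(\sqrt{uT}+u^{1/3}\sqrt{dT}\big).$$
Collaboration thus saves a factor $\min\{\sqrt d,u^{1/6}\}$, and the leading term is free of the dimension once $u\ge d^3$. Exact Thompson sampling obtains this saving with any prior, without forced exploration or an explicit clustering step. The lower bound shows that the two costs above do not simply add: at $u=d$, the regret exceeds their sum by a factor of about $d^{1/3}$. The exponent $1/3$ comes from self-selection, because the users who stay can be a biased sample of those who came.

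Section 2 reviews earlier work. Section 3 gives the model, the algorithm and the results. Section 4 proves the upper bound, Section 5 proves the lower bound, and Section 6 concludes.

## 2 Related Work

Cascading bandits were introduced in [12]. For a single user, Vial et al. [19] showed how the dependence on the list length can be reduced by using variances. Russo and Van Roy [17,18] developed the Bayesian analysis of Thompson sampling. We start from their probability matching identity, but do not use the information ratio.

Online clustering of bandits began with Gentile, Li and Zappella [6], who asked whether their statistical assumptions could be removed. Li and Zhang [14] extended it to cascade feedback, with separated clusters, uniform arrivals and fresh random items in every round. The work [15] weakens the conditions on the items, but still needs stochastic or smoothed diversity. These papers allow the item set to change over time, which we do not.

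For catalogs without features and i.i.d. arrivals, Lee et al. [13] removed separation, and Lu and Zhang [16] obtained the optimal rate $\tilde O(\sqrt{m(u+L)T})$. This is polynomial in the number $L$ of items, whereas our bound is polylogarithmic in $L$. Jin [9] showed that adaptively chosen action sets raise the regret of a single linear bandit. In our lower bound the catalog is fixed and only the arrivals adapt.

The closest guarantees come from multi-task linear bandits, where the user vectors have rank $m$ and all users are served equally often. For general action sets, Hu et al. [8] obtain $\tilde O(\sqrt{mudT}+d\sqrt{mT})$, and point out that the factor $\sqrt d$ in the first term is absent from their lower bound. Yang et al. [20] remove this factor for the unit ball, by an explore-then-commit method. For clustered users, we remove it on every finite catalog and under every arrival rule, and we identify the additional term that must then be paid.

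Several of our tools have known origins. Lemma 2 follows the mirror averaging argument of [10]. The deletion rule in Definition 2 is an online form of outlier removal [5]. Lemma 5 combines the inverse-covariance estimator of [3] with a doubly robust correction [4]. Products of block means were used in [11] to estimate second moments across tasks. Lemma 6 iterates Markov's inequality as in the proof of the John–Nirenberg inequality. The passage from Bayesian to frequentist regret follows [2].

## 3 Preliminaries

### 3.1 Problem Settings

There are $u$ users and a catalog $\mathcal X$ of $L\ge K$ items. We identify an item with its feature vector in $\mathbb R^d$, and allow different items to have the same vector. User $i$ is attracted by item $x$ with probability $w_i(x)=x^\top\theta_i$. The unknown vectors $\theta_1,\dots,\theta_u$ take at most $m\le u$ distinct values.

In round $t$, user $i_t$ arrives and the agent shows $K$ distinct items $X_t=(X_{t,1},\dots,X_{t,K})$. Attractions are independent. The agent observes the first attractive position $C_t$, with $C_t=\infty$ if there is none. The expected reward is $r_i(X)=1-\prod_{x\in X}(1-w_i(x))$. It is maximized by the list $X_i^*$ of the $K$ most attractive items, with ties broken by a fixed order. The regret is
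$$\mathcal R(T)=\sum_{t=1}^T\big(r_{i_t}(X^*_{i_t})-r_{i_t}(X_t)\big).$$

An *arrival rule* is any map from past users, lists and clicks to the next user. An *environment* consists of the user vectors and an arrival rule. A *prior* is any distribution on environments. This covers uniform arrivals and fixed schedules. It also covers randomized arrivals that depend on both the preferences and the history.

### 3.2 Notations

Let $\mathcal F_t$ be generated by the observations before round $t$ together with $i_t$, and let $\mathcal F_{T+1}$ contain all observations. We write $\|x\|_M^2=x^\top Mx$. The notations $a\lesssim b$ and $a=\tilde O(b)$ mean $a\le C\ln^C(2uLT)\,b$ for an absolute constant $C$.

An event holds *with high probability* (w.h.p.) if it fails with probability at most $(2uLT)^{-c}$, where $c$ can be made any constant by enlarging the hidden constants. We may intersect polynomially many such events. We may also ignore their failure in expectations of polynomially bounded quantities.

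**Assumption 1 (Attraction probabilities).** For some $p\in[1/K,1]$, we have $0\le w_i(x)\le p$ for all $i$ and $x$.

With $p=1$ this is no restriction. With $p=1/K$, every position is examined with constant probability. The algorithm does not use $p$.

### 3.3 Exact Thompson Sampling

Algorithm 1 samples the partition and the cluster vectors jointly. In this it differs from the algorithm of [21], which samples a Gaussian vector for an estimated cluster. If the arrival rule is independent of the user vectors, their posterior is proportional to the prior times the likelihood of the clicks.

> **Algorithm 1.** Exact Thompson sampling
>
> **Input:** a prior on environments
>
> **for** $t=1,\dots,T$ **do**
> 1. Observe $i_t$ and draw an environment from the posterior given $\mathcal F_t$.
> 2. Show the optimal list of $i_t$ in that environment, in uniformly random order.
> 3. Observe $C_t$.

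**Theorem 1.** *Under Assumption 1, for every catalog, every prior and every integer $1\le k\le u^{1/3}$, Algorithm 1 satisfies*
$$\mathbb E[\mathcal R(T)]\lesssim Kp\Big(\sqrt{mT\,(u+md+du/k)}+ud^3k^3\Big).$$
*In particular, if $m\le u^{2/3}$, the choice $k=\lfloor\min\{d,u^{1/3}\}\rfloor$ gives*
$$\mathbb E[\mathcal R(T)]\lesssim Kp\Big(\sqrt{mT\,(u+du^{2/3})}+ud^6\Big).$$

**Theorem 2.** *Let $d\ge2$, $2\le m\le\sqrt u$, $T\ge ud$ and $p=1/K$. There are a catalog with $L\le100K^2T$ and a prior under which every algorithm satisfies*
$$\mathbb E[\mathcal R(T)]=\Omega\Bigg(\frac{\sqrt{T\big(\min\{m,d\}\,u+d(mu)^{2/3}\big)}}{\ln(KT)}\Bigg).$$

**Corollary 1.** *For every catalog and all $u,m,p,K,T$, there is a distribution on priors such that Algorithm 1, run with a prior drawn from it, satisfies the bound of Theorem 1 in every fixed environment. Hence, for fixed $m\ge2$, $u\ge m^2$, $d\ge2$, $p=1/K$ and $T\ge ud^{12}$, the frequentist minimax regret over catalogs with at most $100K^2T$ items is $\tilde\Theta(\sqrt{uT}+u^{1/3}\sqrt{dT})$.*

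For such $p$ and $T$ and growing $m\le\min\{d,\sqrt u\}$, the two theorems differ by at most $m^{1/6}$, up to logarithms. They also match in $m$ when $u\ge d^3$.

## 4 Regret Analysis

### 4.1 Proof Outline

We may assume that $\mathcal X$ spans $\mathbb R^d$, so $d\le L$. Put $W_i=w_i/p$ and $H=u+md$.

For the analysis, draw one independent uniform rank $J\in[K]$. Let the *target* $Z_i$ be the item of rank $J$ in $X_i^*$. The set $G=\{Z_1,\dots,Z_u\}$ has at most $m$ elements. Define
$$q_{i,t}(x)=\mathbb P(Z_i=x\mid\mathcal F_t),\qquad g_t(x)=\mathbb P(x\in G\mid\mathcal F_t).$$
Let $\mu_{i,t}(x)$ and $v_{i,t}(x)$ be the mean and variance of $W_i(x)$ given $\mathcal F_t$. We drop the index $i$ when $i=i_t$. Let $\mathcal G_t$ be $\mathcal F_t$ enlarged by the environment and $J$. Given $\mathcal G_t$, each $X_{t,j}$ has law $q_t$.

After sorting, $X_i^*$ dominates any other list position by position. Telescoping the products gives
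$$r_i(X_i^*)-r_i(X)\le\sum_{x\in X_i^*}w_i(x)-\sum_{x\in X}w_i(x).$$
Probability matching then yields
$$\mathbb E[\mathcal R(T)]\le Kp\;\mathbb E\sum_t\big(W_{i_t}(Z_{i_t})-\mu_t(Z_{i_t})\big).\tag{1}$$
Lemma 2 shows that the posterior variance at the displayed items is small:
$$\mathbb E\sum_t\sum_xq_t(x)v_t(x)\lesssim H.\tag{2}$$

The difficulty is that (1) involves the error at the true target, where the posterior may be unusually wrong. The standard comparison between (1) and (2) loses a factor $d$ for every user.

Our proof has two parts. Part 1 shows that, for every item simultaneously, the total squared error over all users is bounded by the total posterior variance plus a term sublinear in $u$. The reason is that this total error can be estimated from the clicks, even when no single user's error can. A posterior cannot keep underestimating a quantity that the data reveal. Part 2 applies this bound to the at most $m$ items of $G$. All constructions below belong to the analysis, and the algorithm computes none of them.

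### 4.2 Proof of Part 1

**Definition 1.** *The reference value $f_{i,t}(x)$ starts at $\mu_{i,1}(x)$. In round $t\ge2$ it is reset to $\mu_{i,t}(x)$ if*
$$\big(\mu_{i,t}(x)-f_{i,t-1}(x)\big)^2>v_{i,t}(x)+1/T,$$
*and is otherwise unchanged. The error in round $t$ is $\zeta_t(x)=W_{i_t}(x)-f_t(x)$.*

By construction,
$$(\mu_t(x)-f_t(x))^2\le v_t(x)+1/T,\qquad \mathbb E[\zeta_t(x)^2\mid\mathcal F_t]\le2v_t(x)+1/T.\tag{3}$$

**Definition 2.** *Visits $2^j,\dots,2^{j+1}-1$ of a user $i$ form a session of nominal length $2^j$. For each session and each power of two $D\in[1,2dT)$, we maintain an active set $A$, equal to $\mathcal X$ when the session starts. Put*
$$U_0=\frac1{LT^2}\sum_{y\in\mathcal X}yy^\top,\qquad U=U_0+\sum_{y\in A}q_{i,t}(y)\,yy^\top.$$
*In every round $t$ from the start of the session until $T$, we delete items $x$ from $A$ one at a time, updating $U$, as long as some item satisfies*
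$$\text{(a) }\ \|x\|^2_{U^{-1}}>D\qquad\text{or}\qquad\text{(b) }\ q_{i,t}(x)<\frac{d}{mD}\,g_t(x).$$
*Deleted items never return. We write $A_t^D$ for the resulting set in round $t$, for the session that contains round $t$.*

**Definition 3.** *Fix $x$ and $D$. A run is a maximal sequence of consecutive visits in one session with $x\in A_t^D$ and with no reset of the user's reference value for $x$ between them. Let $b_0$ be the smallest power of two with $b_0\ge D(kd)^2$. A visit is $(x,D)$-mature if it is preceded by at least $kb_0$ visits of its run.*

The error $\zeta_t(x)$ is constant along a run. By Lemma 3, w.h.p. each user has $\lesssim1$ runs. We prove that w.h.p., for all $x$ and $D$,
$$\sum_{t\ (x,D)\text{-mature}}\zeta_t(x)^2\ \lesssim\sum_{t:\,x\in A_t^D}v_t(x)+\frac{uD}{k}.\tag{4}$$

Fix $x$, $D$ and a power of two $b\in[b_0,T]$, and suppress $x$ from the notation. Put $\sigma=\sqrt{D/b}\le1/(kd)$. Cut each run into blocks of $b$ visits, numbered from $0$, and let $n_t$ be the block number of round $t$. Let $\mathcal T$ be the set of rounds that lie in a run and have $1\le n_t<2k$.

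On each round of a run, Lemma 5 provides an observable
$$y_t=\hat W_t-f_t=\zeta_t+\xi_t+\beta_t.$$
Here $\xi_t$ is a martingale difference for $(\mathcal G_t)$, with size and conditional variance $O(D)$. W.h.p. the sum of $|\beta_t|$ over the visits of any one user is $\lesssim Dd$. For $t\in\mathcal T$, a bar denotes the mean over the previous block of the same run. Define
$$F_t=\sum_{t'\in\mathcal T,\ t'\le t}n_{t'}\zeta_{t'}^2,\qquad Q_t=\sum_{t'\in\mathcal T,\ t'\le t}n_{t'}\,\bar y_{t'}\,y_{t'}.$$
The process $Q_t$ is $\mathcal F_{t+1}$-measurable. We show in four steps that w.h.p.
$$|Q_t-F_t|\lesssim\sqrt{uDF_t}+uD\qquad\text{for all }t.\tag{5}$$

*Step 1: block means.* Apply Lemma 1 to each block, indexed by its first round. W.h.p. every prefix of every block has $|\sum\xi_t|\lesssim\sqrt{bD}$. The bias in a block is $\lesssim Dd\le\sqrt{bD}$. So on an event $\mathcal E$ of high probability, $|\bar y_t-\zeta_t|\lesssim\sigma$ for all $t\in\mathcal T$.

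*Step 2: errors in $\mathcal T$ are small.* By Doob's maximal inequality, w.h.p. $\mathbb P(\mathcal E^c\mid\mathcal F_t)\le1/T$ for all $t$. For $t\in\mathcal T$, let $z_t$ be the projection of $f_t+\bar y_t$ onto $[0,1]$. It is $\mathcal F_t$-measurable, and $|z_t-W_{i_t}|\lesssim\sigma$ on $\mathcal E$. Since $1/T\le\sigma^2$,
$$v_t+(\mu_t-z_t)^2=\mathbb E[(W_{i_t}-z_t)^2\mid\mathcal F_t]\lesssim\sigma^2.$$
Together with (3), this gives a deterministic $\sigma'\lesssim\sigma$ such that w.h.p. $|\zeta_t|\le\sigma'$ and $|\bar y_t|\le\sigma'$ for all $t\in\mathcal T$.

*Step 3: noise and bias.* Suppose that $\alpha_t$ is $\mathcal G_t$-measurable, vanishes outside the first $2k$ blocks of each run, and w.h.p. satisfies $|\alpha_t|\le2k\sigma'$. There are $\lesssim ukb$ such rounds. By Lemma 1 and $k^3\le u$, w.h.p. all partial sums obey
$$\Big|\sum\alpha_t\xi_t\Big|\lesssim k\sigma\big(\sqrt{ukbD}+D\big)\lesssim D\sqrt{uk^3}\le uD.\tag{6}$$
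Now expand
$$\bar y_ty_t-\zeta_t^2=\bar y_t\xi_t+\big(\bar y_t\beta_t+\zeta_t\bar\beta_t\big)+\zeta_t\bar\xi_t.$$
The first term contributes $\lesssim uD$ to $|Q-F|$, by (6). Each $\beta_t$ appears at most once directly, and with total weight at most one through the means. So the middle term contributes $\lesssim k\sigma\cdot uDd\le uD$.

*Step 4: self-selection.* The last term is not a martingale difference, because the noise in one block may decide whether the next block takes place. Fix a time and a run with error $\zeta$. Let $e_n\le b$ be the number of visits so far in block $n$, and let $S_n$ be the sum of their $\xi_t$. We compare the contribution of this run,
$$\zeta\sum_{n=1}^{2k-1}n\,\frac{e_n}{b}\,S_{n-1},\qquad\text{with}\qquad\zeta\,\mathbb I\{|\zeta|\le\sigma'\}\sum_{n=1}^{2k-1}n\,S_{n-1}.$$
The second expression, summed over runs, has the form (6). If $|\zeta|>\sigma'$, both expressions vanish by Step 2.

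Otherwise, let $j$ be the number of complete blocks. The two expressions agree if $j\ge2k$. If $j<2k$, they differ only in the terms $n=j$ and $n=j+1$, so their difference is $\lesssim(j+1)|\zeta|\sqrt{bD}$.

- If $j\le1$, this is $\lesssim\sigma\sqrt{bD}=D$.
- If $2\le j<2k$, the run has contributed $F^{\rm run}\ge\binom j2b\zeta^2$ to $F$. The difference is therefore $\lesssim\sqrt{DF^{\rm run}}$.

Summing over the $\lesssim u$ runs with the Cauchy–Schwarz inequality proves (5).

We now apply Lemma 6 to $F$ and $Q$, with $B=\tilde O(uD)$ and $B\ge2k$. By (3), w.h.p.
$$F_T\lesssim k\sum_{t:\,x\in A_t^D}v_t(x)+uD.$$
Every mature visit has $k\le n_t<2k$ for some power of two $b\in[b_0,T]$. Dividing by $k$ and summing over $b$ proves (4).

### 4.3 Proof of Part 2

By (1), (2), (3) and the Cauchy–Schwarz inequality,
$$\mathbb E[\mathcal R(T)]\lesssim Kp\Big(\sqrt{TH}+\mathbb E\sum_t|\zeta_t(Z_{i_t})|\Big).\tag{7}$$

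Let the *level* of round $t$ be the smallest $D$ with $Z_{i_t}\in A_t^D$. If a session contains a round of level $D>1$, then its target was deleted from the active set with parameter $D/2$. By Lemma 4, this has conditional probability $\lesssim d/D$ at the start of the session. There are $\lesssim u$ sessions, and their nominal lengths sum to at most $2T$. Hence, for every $D\ge1$,
$$\mathbb E\,\#\{\text{rounds of level }D\}\lesssim\frac{Td}{D},\qquad\mathbb E\,\#\{\text{sessions with such a round}\}\lesssim\frac{ud}{D}.\tag{8}$$
The largest $D$ is at least $dT$. By the same argument, the expected number of rounds with no level is $\lesssim1$.

Fix $D$. In each session, w.h.p. the runs of the target contain $\lesssim kb_0\lesssim Dk^3d^2$ visits that are not mature. Since $|\zeta_t|\le1$, the level-$D$ rounds that are not $(Z_{i_t},D)$-mature contribute $\lesssim ud^3k^3$ to the sum in (7).

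For the other rounds, sum (4) over $x\in G$. Rule (b) and (2) give
$$\mathbb E\sum_{x\in G}\ \sum_{t:\,x\in A_t^D}v_t(x)=\mathbb E\sum_t\sum_{x\in A_t^D}g_t(x)v_t(x)\le\frac{mD}{d}\,\mathbb E\sum_t\sum_xq_t(x)v_t(x)\lesssim\frac{mDH}{d}.$$
So the expected sum of $\zeta_t(Z_{i_t})^2$ over the mature rounds of level $D$ is $\lesssim mD(H/d+u/k)$. By (8) and the Cauchy–Schwarz inequality, these rounds contribute
$$\lesssim\sqrt{\frac{Td}{D}\cdot mD\Big(\frac Hd+\frac uk\Big)}=\sqrt{mT\,(H+du/k)}.$$
There are $\lesssim1$ levels, so Theorem 1 follows. ∎

*Remark.* If $p\ge1/2$, and in particular if $K=1$, Lemma 5 uses only the first position and $|\beta_t|\le D/T$. The proof then works with $b_0=D$, and the additive term improves from $ud^3k^3$ to $udk$.

*Proof of Corollary 1.* There are finitely many arrival rules, and the admissible tuples $(w_1,\dots,w_u)$ form a compact set. Expected regret is Lipschitz in this tuple, uniformly over algorithms. At an additive cost of $1$, it therefore suffices to treat a finite set of environments.

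By Theorem 1, every distribution on this set is answered within the bound by Algorithm 1 with that prior. (On histories of prior probability zero, it may act arbitrarily.) The minimax theorem gives a mixture of these algorithms that meets the bound in every environment. The matching lower bound is Theorem 2. ∎

### 4.4 Technical Lemmas

Put $s=\lceil1/(2p)\rceil\le K$. Then $1/2\le sp\le1$, and each of the first $s$ positions of any list is examined with probability at least $1-(s-1)p\ge1/2$. Within round $t$ we write $X_j=X_{t,j}$, $O_j=\mathbb I\{C_t\ge j\}$ and $c_j=\mathbb I\{C_t=j\}$.

**Lemma 1.** *(Freedman's inequality [7]). Let $M_t$ be a martingale with $M_0=0$, increments bounded by $R$, and conditional variances summing to at most $V$. Then*
$$\mathbb P\big(\max_t|M_t|\ge z\big)\le2\exp\Big(-\frac{z^2}{2V+2Rz/3}\Big).$$

When predictable bounds $R$ and $V$ hold only w.h.p., we apply the lemma to the martingale stopped before their first violation.

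**Lemma 2.** *(Prediction). Let $I=[u]$ and $H_I=H$, or let $I$ be a single user and $H_I=d$. There are $\mathcal F_t$-measurable linear functions $\tilde W_t:\mathcal X\to[0,1]$ such that w.h.p.*
$$\sum_{t:\,i_t\in I}\iota_t\lesssim H_I,\qquad\text{where }\ \iota_t=\sum_yq_t(y)\big(\tilde W_t(y)-W_{i_t}(y)\big)^2.$$
*In particular, (2) holds.*

*Proof.* The linear functions $\mathcal X\to[0,1]$ have a $1/T$-net of size at most $(3T)^d$ in the maximum norm. This gives a net $\mathcal N$ for the tuples $(W_i)_{i\in I}$. Its size is at most $m^u(3T)^{md}$ in the first case and $(3T)^d$ in the second.

For $V\in\mathcal N$ and $i_t\in I$, define the observable loss
$$\ell_t(V)=\sum_{j\le s}\big(pO_jV_{i_t}(X_j)^2-2c_jV_{i_t}(X_j)\big).$$
Set $\ell_t=0$ in the other rounds. With $\Delta=V_{i_t}-W_{i_t}$, the excess loss is
$$Y_t(V)=\ell_t(V)-\ell_t(W)=p\sum_{j\le s}O_j\Delta(X_j)^2-2\sum_{j\le s}O_j\Delta(X_j)\big(c_j-pW_{i_t}(X_j)\big).$$
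We have $|Y_t|\le3$. Condition on $\mathcal G_t$. The first term lies in $[0,1]$ and has mean at least $\frac14\sum_yq_t(y)\Delta(y)^2$. The second term is centered, and its variance is at most four times the mean of the first. Thus $\mathbb E[Y_t^2\mid\mathcal G_t]\le10\,\mathbb E[Y_t\mid\mathcal G_t]$. Using $e^{-z}\le1-z+z^2$ for $|z|\le1$,
$$\mathbb E\big[e^{-Y_t(V)/20}\mid\mathcal G_t\big]\le1-\tfrac1{160}\sum_yq_t(y)\Delta(y)^2.$$

Let $\tilde W_t$ be the average of $V_{i_t}$ with weights proportional to $\exp(-\sum_{t'<t}\ell_{t'}(V)/20)$. By Jensen's inequality,
$$\exp\Big(\frac1{160}\sum_{t'<t,\ i_{t'}\in I}\iota_{t'}\Big)\cdot\frac1{|\mathcal N|}\sum_{V\in\mathcal N}\exp\Big(-\frac1{20}\sum_{t'<t}Y_{t'}(V)\Big)$$
is a supermartingale that starts at $1$. The loss is $4$-Lipschitz, so some $V\in\mathcal N$ has $\sum_tY_t(V)\le4$. Markov's inequality gives the claim. Finally, (2) follows because the posterior mean minimizes the conditional squared error. ∎

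**Lemma 3.** *(Few resets). W.h.p. every reference value is reset $\lesssim1$ times.*

*Proof.* Fix $i$ and $x$, and let $N_t$ count the resets up to round $t$. Put
$$M_t=\mathbb E[(W_i(x)-f_{i,t}(x))^2\mid\mathcal F_t]+1/T.$$
With the reference value held fixed, a posterior update preserves $M_t$ in conditional expectation. A reset at least halves it. So $2^{N_t}M_t$ is a supermartingale. Since $1/T\le M_t\le2$, we get $\mathbb E[2^{N_T}]\le2T$. Apply Markov's inequality and a union bound. ∎

**Lemma 4.** *(The target stays active). Consider a session of user $i$ that starts in round $\tau$. Given $\mathcal F_\tau$, the probability that $Z_i$ is ever deleted from its active set with parameter $D$ is $\lesssim d/D$.*

*Proof.* Condition on $\mathcal F_\tau$. The deletion round $\tau_x$ of item $x$ is a stopping time. So the probability in question is the expected sum of $q_{i,\tau_x}(x)$ over the deleted items.

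By optional stopping, deletions under rule (b) contribute at most $\frac d{mD}\sum_xg_\tau(x)\le d/D$.

A deletion under rule (a) multiplies $\det U$ by $1-q_{i,t}(x)\|x\|^2_{U^{-1}}\le e^{-Dq_{i,t}(x)}$. Other deletions do not increase $\det U$. By concavity, posterior updates do not increase $\ln\det U$ in conditional expectation. Since $U_0\preceq U\preceq(1+LT^2)U_0$, deletions under rule (a) contribute at most $d\ln(1+LT^2)/D$. ∎

**Lemma 5.** *(Estimation from one cascade). Fix $x$ and $D$. On the rounds with $x\in A_t^D$, there is an $\mathcal F_{t+1}$-measurable variable $\hat W_t=W_{i_t}(x)+\xi_t+\beta_t$ with*
$$\mathbb E[\xi_t\mid\mathcal G_t]=0,\qquad|\xi_t|\le12D,\qquad\mathbb E[\xi_t^2\mid\mathcal G_t]\le24D.$$
*Moreover, w.h.p. $\sum_{t:\,i_t=i}|\beta_t|\lesssim Dd$ for every user $i$.*

*Proof.* Take $\tilde W_t$ from Lemma 2 for the single user $i_t$, and write $\Delta(y)=W_{i_t}(y)-\tilde W_t(y)=y^\top\vartheta$. Put $\gamma(y)=x^\top U^{-1}y\;\mathbb I\{y\in A_t^D\}$. By rule (a), $|\gamma|\le D$ and $\sum_yq_t(y)\gamma(y)^2\le D$.

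Let $\rho_j=\prod_{l<j}(1-pW_{i_t}(X_l))$, and define $\tilde\rho_j$ in the same way from $\tilde W_t$. For $j\le s$ we have $\tilde\rho_j\ge1/2$. Set
$$\hat W_t=\tilde W_t(x)+\frac1{sp}\sum_{j\le s}\gamma(X_j)\frac{O_j}{\tilde\rho_j}\big(c_j-p\tilde W_t(X_j)\big),\qquad\xi_t=\hat W_t-\mathbb E[\hat W_t\mid\mathcal G_t].$$
There is at most one click, so $|\hat W_t-\tilde W_t(x)|\le6D$. Split $c_j-p\tilde W_t(X_j)$ into $p\Delta(X_j)$ and the click noise $c_j-pW_{i_t}(X_j)$. The two resulting sums have conditional second moments at most $4D$ and $8D$, by Jensen's inequality and by orthogonality respectively. This proves the bounds on $\xi_t$.

Given $\mathcal G_t$ and the list, the mean of $\hat W_t-\tilde W_t(x)$ is $\frac1s\sum_{j\le s}\gamma(X_j)\Delta(X_j)\rho_j/\tilde\rho_j$. We have $|\rho_j/\tilde\rho_j-1|\le2p\sum_{l<j}|\Delta(X_l)|$. So replacing these ratios by $1$ changes the mean given $\mathcal G_t$ by at most
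$$\frac{2pD}{s}\,\mathbb E\Big[\Big(\sum_{j\le s}|\Delta(X_j)|\Big)^2\,\Big|\,\mathcal G_t\Big]\le2D\iota_t.$$
After this replacement the mean is $x^\top U^{-1}(U-U_0)\vartheta$. It differs from $\Delta(x)$ by at most $\|x\|_{U^{-1}}\|\vartheta\|_{U_0}\le\sqrt D/T$. Hence $|\beta_t|\le2D\iota_t+D/T$, and Lemma 2 completes the proof. ∎

**Lemma 6.** *(Nearly observable sums). Let $\phi_t\in[0,B]$ be arbitrary random variables, and put*
$$F_t=\sum_{t'\le t}\phi_{t'},\qquad\Gamma_t=\sum_{t'\le t}\mathbb E[\phi_{t'}\mid\mathcal F_{t'}].$$
*Let $Q_t$ be $\mathcal F_{t+1}$-measurable. Suppose that on an event $\mathcal E$ of probability at least $1-\delta$, we have $|Q_t-F_t|\le\sqrt{BF_t}+B$ for all $t\le T$. Then for every integer $h\ge1$ and every $a\ge hB$,*
$$\mathbb P(\Gamma_T\le a,\ F_T\ge200ha)\le2^{-h}+3\delta.$$
*In particular, if $\mathcal E$ holds w.h.p., then w.h.p. $F_T\lesssim\Gamma_T+B$.*

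*Proof.* Let $\tau_0=0$, and for $1\le j\le h$ let $\tau_j$ be the first $t$ with $Q_t\ge100ja$. On $\mathcal E$ we have $|Q_t-F_t|\le16a$ whenever $F_t\le200ha$. The increments of $F$ are at most $a$. So on $\mathcal E$, the time $\tau_j$ occurs no later than the first time at which $F$ reaches $(100j+16)a$. Moreover, if $\tau_j\le T$, then
$$(100j-16)a\le F_{\tau_j}\le(100j+17)a.$$

Let $E_j=\{\tau_j\le T,\ \Gamma_{\tau_j}\le a\}$ and $Y_j=\sum_t\phi_t\,\mathbb I\{\tau_j<t,\ \Gamma_t\le a\}$. The indicator is $\mathcal F_t$-measurable, so
$$\mathbb E[Y_j]=\mathbb E\sum_t(\Gamma_t-\Gamma_{t-1})\,\mathbb I\{\tau_j<t,\ \Gamma_t\le a\}\le a\,\mathbb P(E_j).$$
On $E_{j+1}\cap\mathcal E$ we have $Y_j\ge67a$. Hence $\mathbb P(E_{j+1})\le\mathbb P(E_j)/2+\delta$, and so $\mathbb P(E_h)\le2^{-h}+2\delta$. The event in the statement is contained in $E_h\cup\mathcal E^c$.

For the last claim, take $h$ logarithmic and use a union bound over $a=2^lhB$ with $0\le l\le\lceil\log_2T\rceil$. ∎

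## 5 Lower Bound

We prove the two terms of Theorem 2 separately. We may assume that the algorithm is deterministic. In both constructions the users come one after another. Any remaining rounds go to the last user and are ignored. Throughout, $p=1/K$, so $(1-p)^{K-1}\ge1/e$.

### 5.1 The Cost of Identifying Each User

This is the standard argument of [1]. Let $n=\min\{m,d\}$, $t_0=\lfloor T/u\rfloor$ and $\varepsilon=\frac14\sqrt{n/t_0}\le\frac14$. The catalog has $K$ copies of each of $n$ basis vectors. Each user stays for $t_0$ rounds and has an independent uniform favourite $j\in[n]$. Its copies have attraction probability $\frac p2(1+\varepsilon)$, and all other items have $\frac p2$.

Fix a user and the history before she arrives. Let $KN_j$ be the number of copies of vector $j$ shown to her, so $\sum_jN_j=t_0$. Let $\mathbb P_0$ be the law with no favourite. Then $\mathrm{KL}(\mathbb P_0\|\mathbb P_j)\le\varepsilon^2\,\mathbb E_0N_j$, and Pinsker's inequality gives
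$$\frac1n\sum_j\mathbb E_jN_j\le\frac{t_0}{n}+t_0\,\varepsilon\sqrt{\frac{t_0}{2n}}\le\frac{3t_0}4.$$
Each position without the favourite costs at least $\varepsilon/(2eK)$. The total regret is therefore $\Omega(ut_0\varepsilon)=\Omega(\sqrt{nuT})$.

### 5.2 The Cost of Self-Selection

Put $N=100KT$ and $k=\lceil(u/m^2)^{1/3}\rceil$. If $k>d$ or $d-1<16\ln N$, then $d(mu)^{2/3}\le17u\ln N$, and Section 5.1 already proves the theorem. We assume the contrary.

**Catalog.** By Hoeffding's inequality for random sign vectors, there are $N$ unit vectors in $\mathbb R^{d-1}$ whose pairwise inner products have absolute value at most
$$\nu=\sqrt{4\ln N/(d-1)}\le1/2.$$
For each such vector $z$, the catalog has $K$ copies of $(1,z)$. For a small absolute constant $c_0>0$, set
$$b=\Big\lfloor\frac T{uk}\Big\rfloor,\qquad\eta=\frac1{4k},\qquad\Delta=\frac{c_0\eta^2}{\ln N},\qquad\varepsilon^2=\frac{\Delta}{b\nu^2}.$$
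Since $T\ge ud\ge uk$, we have $b\ge T/(2uk)$ and $\varepsilon\le1$.

**Users.** If $m=2$, let $M=1$ and $\pi=1$. Otherwise let $M=\lfloor(m-1)/2\rfloor$ and $\pi=1/(2M)$. In both cases $1/m\le\pi\le2/m$ and $M\pi\ge1/2$.

Draw $a_1,\dots,a_M$ independently and uniformly from the $N$ vectors. Each user independently belongs to group $j$ with probability $\pi$, and is *neutral* with the remaining probability. A user in group $j$ has a uniform sign $\pm$ and attraction probabilities $\frac p2(1\pm\varepsilon z^\top a_j)$. A neutral user has attraction probability $\frac p2$ for every item. There are at most $m$ distinct user vectors.

**Arrivals.** Each user stays for at most $k$ blocks of $b$ rounds. Put $\varphi_j(z)=z^\top a_j\,\mathbb I\{z\ne a_j\}$. For a block of a user in group $j$, define
$$\ell^\pm=\prod(1\pm\gamma),\qquad\gamma=\varepsilon\varphi_j(z)\frac{c-p/2}{1-p/2},\qquad\bar\ell=\frac{\ell^++\ell^-}2.$$
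The product runs over the examined items $z$, and $c$ is the click indicator. Thus $\ell^\pm$ is the likelihood ratio of the probabilities $\frac p2(1\pm\varepsilon\varphi_j)$ against the neutral ones. Call the block *calm* if $|\ln(\ell^+/\ell^-)|\le\eta$.

After a calm block other than the $k$-th, a user with sign $\pm$ stays with probability
$$(1-\eta)\,\bar\ell/\ell^\pm\ \in[1-2\eta,\,1].\tag{9}$$
After a block that is not calm, she stays with probability $1-\eta$. A neutral user always stays with probability $1-\eta$. Rule (9) cancels the evidence about the sign among the users who stay.

**The vector $a_j$ is rarely shown.** Fix $j$, and let $\mathcal H_j$ be the event that a copy of $a_j$ is shown before the last user leaves. We claim that $\mathbb P(\mathcal H_j)\le1/32$. Consider three modifications, which affect only group $j$:

- Under $\mathbb P_1$, its attraction probabilities use $\varphi_j(z)$ in place of $z^\top a_j$.
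- Under $\mathbb P_2$, in addition, its users draw a fresh sign for each block and always stay with probability $1-\eta$.
- Under $\mathbb P_3$, its users are neutral.

The laws $\mathbb P$ and $\mathbb P_1$ agree until $a_j$ is first shown, so $\mathbb P(\mathcal H_j)=\mathbb P_1(\mathcal H_j)$. Under $\mathbb P_3$ the history is independent of $a_j$, so $\mathbb P_3(\mathcal H_j)\le KT/N=1/100$. It remains to compare the three laws.

*From $\mathbb P_1$ to $\mathbb P_2$.* Suppose that a user of group $j$ leaves after $n<k$ blocks, all calm. Under $\mathbb P_1$, the likelihood ratio of her record against a neutral user is
$$\frac12\sum_\pm\Big(\prod_{l<n}\bar\ell_l\Big)\frac{\ell_n^\pm-(1-\eta)\bar\ell_n}{\eta}=\prod_{l\le n}\bar\ell_l=:\Lambda.$$
For $n=k$, the last factor in the sum is $\ell_k^\pm$, and the result is again $\Lambda$. This is exactly her likelihood ratio under $\mathbb P_2$. So the two laws of the vectors, the groups and the history agree on all outcomes in which every block of group $j$ is calm.

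In one round, $\sum|\gamma|\le2\varepsilon\nu$, and each $|\gamma|\le1/2$. Hence $\ln(\ell^+/\ell^-)$ changes by at most $6\varepsilon\nu$ per round. For a neutral user, each $\gamma$ has conditional mean zero and variance at most $p\varepsilon^2\nu^2$.

Under $\mathbb P_2$, given the sign of the block, the absolute drift of $\ln(\ell^+/\ell^-)$ per examination is a Kullback–Leibler divergence between the two signs. Bounding it by the $\chi^2$ divergence gives at most $8p\varepsilon^2\nu^2$. The drift over a block is thus at most $8\Delta\le\eta/2$. By the Azuma–Hoeffding inequality, a block fails to be calm with probability at most
$$2\exp\big(-\eta^2/(1152\Delta)\big)\le1/N,$$
provided $c_0$ is small. There are at most $T$ blocks, so $\mathbb P_1(\mathcal H_j)\le\mathbb P_2(\mathcal H_j)+1/100$.

*From $\mathbb P_2$ to $\mathbb P_3$.* Condition on $a_1,\dots,a_M$ and on the records of the earlier users. Let $\mathbb E_0$ refer to the law of the next record when its user is neutral. Relative to this law, the record has density $\Psi+\pi\Lambda$ under $\mathbb P_2$ and $\Psi+\pi$ under $\mathbb P_3$, where $\Psi$ collects the other types. We have $\Psi+\pi\ge1/2$, because either $\pi=1$ or the neutral type has probability $1/2$. The $\chi^2$ divergence is therefore at most $2\pi^2(\mathbb E_0\Lambda^2-1)$.

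Within a block, let $A$ and $B$ be the running values of $(\ell^++\ell^-)/2$ and $(\ell^+-\ell^-)/2$. They start at $1$ and $0$. An examination replaces them by $A+\gamma B$ and $B+\gamma A$. With $\omega=p\varepsilon^2\nu^2$, the new values satisfy
$$\mathbb E_0A'^2\le\mathbb E_0A^2+\omega\,\mathbb E_0B^2,\qquad\mathbb E_0B'^2\le\mathbb E_0B^2+\omega\,\mathbb E_0A^2.$$
Pad the block to $Kb$ steps with $\gamma=0$. Since $Kb\omega=\Delta$, we get $\mathbb E_0\bar\ell^{\,2}\le\cosh\Delta$, also conditionally on the earlier blocks. Thus
$$\mathbb E_0\Lambda^2\le(\cosh\Delta)^k\le1+k\Delta^2.$$
By the chain rule over users and $k^3\ge u/m^2$, the laws of the vectors and the history satisfy
$$\mathrm{KL}(\mathbb P_2\|\mathbb P_3)\le2u\pi^2k\Delta^2\le\frac{c_0^2\,u}{m^2k^3}\le c_0^2.$$
For small $c_0$, Pinsker's inequality gives $\mathbb P_2(\mathcal H_j)\le\mathbb P_3(\mathcal H_j)+1/100$. So $\mathbb P(\mathcal H_j)\le3/100$, which proves the claim.

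**Regret.** Let $Y_j$ be the number of users in group $j$ with sign $+$, and let $Y_j'$ count those who complete all $k$ blocks. The variable $Y_j$ is binomial with mean $\lambda=u\pi/2\ge1$, so $\mathbb EY_j^2\le2\lambda^2$. By (9), $\mathbb EY_j'\ge(1-2\eta)^k\lambda\ge\lambda/2$. The Cauchy–Schwarz inequality gives
$$\mathbb E\big[Y_j'\,\mathbb I(\mathcal H_j^c)\big]\ge\frac\lambda2-\sqrt{\frac{2\lambda^2}{32}}=\frac\lambda4.$$

The optimal list of such a user consists of the $K$ copies of $a_j$. Outside $\mathcal H_j$, every item shown to her is less attractive by at least $p\varepsilon/4$, so each of her $kb$ rounds costs at least $\varepsilon/(4e)$. Summing over $j$,
$$\mathbb E[\mathcal R(T)]\ge\frac{M\lambda\,kb\,\varepsilon}{16e}=\Omega(T\varepsilon)=\Omega\Big(\frac{\sqrt{Tdu/k}}{\ln N}\Big).$$
Since $u/k\ge(mu)^{2/3}/2$, Theorem 2 follows. ∎

## 6 Conclusion

We showed that exact Thompson sampling benefits from unknown user clusters on every finite catalog, without eigenvalue, separation or arrival assumptions. For a fixed number of clusters, $p=1/K$ and polynomially large $T$, its regret $\tilde O(\sqrt{uT}+u^{1/3}\sqrt{dT})$ is optimal up to logarithms when users may select themselves.

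Several questions remain open. For growing $m$, our bounds differ by up to $m^{1/6}$. We do not claim that the factor $Kp$ is tight for $p\gg1/K$, or that the additive term is. For uniform arrivals, Theorem 1 applies but its cube-root term may be improvable. Finally, our guarantee is statistical, and we do not give an efficient method for sampling the posterior.
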